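# Computing SHAP with Full Access to the Model: Matching Upper and Conditional Lower Bounds by Interaction Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a model with $p$ features and interactions of order at most $K$, Hu & Wang (2023) compute one SHAP value exactly from $O(p^q)$ predictions, where $q=\lfloor (K-1)/2\rfloor$. Their exponent is known to be optimal for a black box. We ask how much can be saved by an algorithm that reads the whole model, given as a computational graph with $s$ nodes and degree at most $K$. We show that all $p$ values can then be computed in $O(sp^q)$ operations, the cost of their formula for one value. Under the $k$-Cycle Hypothesis, no further polynomial saving is possible at any order $K\ge3$ once $s\ge p^q$, even for deciding whether one value is zero. For orders 3 to 6, the cost of one value is $s\min(s,p^q)$ at every model size, up to subpolynomial factors. Without any hypothesis, a polynomial improvement on $sp^q$ at one order is equivalent to an improvement at all orders. Finally, if any polynomial dependence on the model size is allowed, the best exponent of $p$ per unit of order equals the exponent of a basic constraint-counting problem. It is at most $1/4$, and it is positive under the Exponential Time Hypothesis.

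## 1 Introduction

SHAP (Lundberg & Lee, 2017) divides a prediction among the input features. Its definition involves all $2^p$ feature subsets, so exact computation must exploit some property of the model. Hu & Wang (2023) exploit the order $K$, the largest number of features in one interaction. With $q=\lfloor (K-1)/2\rfloor$, their formula uses $O(p^q)$ subsets for one feature and $O(p^{q+1})$ for all features. Uribarri & Matakos (2026) proved that every exact method which sees only subset values needs $\Omega(p^{q+1})$ of them for all features, and they found the leading constant.

That lower bound leaves out a common situation. We usually know the order because we know the architecture, and then we can also read the weights. For tree ensembles this makes SHAP easy. Other architectures, such as networks with multiplicative layers, reuse intermediate results and can encode far more interactions than they have nodes. Does reading such a model remove the factor $p^q$?

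Van den Broeck et al. (2022), Arenas et al. (2023) and Marzouk, Bassan, & Katz (2025) identify tractable and intractable classes of explicitly given models. At a fixed order the problem is already polynomial, and what remains is to find the exponent. The closest lower bound we know of is that of Martens, Sutskever, & Swersky (2012), who relate Hessian diagonals of computational graphs to matrix multiplication. We are not aware of an earlier tight time bound for SHAP in terms of interaction order. For a graph with $s$ nodes, our contributions are:

a. We compute all $p$ SHAP values in $O(sp^q)$ operations. At orders 5 and 6 we also compute one value in $O(s^2)$ operations (Theorem 1).

b. Under the $k$-Cycle Hypothesis, we prove that one value needs time $(s\min(s,p^q))^{1-o(1)}$ at every order $K\ge3$ (Theorem 2). This matches (a) whenever $s\ge p^q$, and for one value at all sizes when $K\le6$.

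c. We prove that a polynomial improvement on $sp^q$, at one order or at all orders, is equivalent to a faster algorithm for the trace of a linear circuit (Theorem 3).

d. We identify the best exponent for algorithms that may spend any polynomial in the model size. Such algorithms can asymptotically halve the exponent $q$. Under the Exponential Time Hypothesis they cannot make it sublinear in $K$ (Theorem 4).

Section 2 states and explains the results. Section 3 compares the costs, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Methodologies

We first describe the models. We then give the algorithms, followed by the lower bounds.

### 2.1 Shapley values and computational graphs

Let $M=\{1,\dots,p\}$. For an input $x$ and a baseline $z$, Baseline SHAP (B-SHAP; Sundararajan & Najmi, 2020) uses the cost function $c(f,u)=f(x_u,z_{\bar u})$ and assigns to feature $i$ the value

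$$\phi_i=\sum_{u\subseteq M\setminus i}\frac{|u|!\,(p-|u|-1)!}{p!}\big(c(f,u+i)-c(f,u)\big).$$

Kernel SHAP with a finite background sample is an average of B-SHAP values. Our upper bounds therefore apply to it once per background row, and our lower bounds apply already with one row.

A **computational graph** is a list of $s$ nodes, the last of which is $f$. Each node is one of the following:

- a leaf $h(x_j)$, an arbitrary function of one feature, with degree 1;
- an affine combination $ag+bg'+e$ of earlier nodes, with degree $\max(\deg g,\deg g')$;
- a product $gg'$ of earlier nodes, with degree $\deg g+\deg g'$.

Every feature has a leaf, so $s\ge p$. The graph has degree at most $K$ if all its nodes do, and then $f$ has order at most $K$. Examples include ensembles of depth-$K$ trees, factorization machines, polynomial kernel machines and cross networks. The two factors of a product may share features.

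An algorithm receives the graph and the numbers $h(x_j),h(z_j)$ for each leaf. Replacing each leaf by $h(z_j)+y_j(h(x_j)-h(z_j))$ gives a polynomial $F(y)$ of degree at most $K$, with $c(f,u)=F(\mathbf 1_u)$. A monomial whose set of variables is $v$ contributes $1/|v|$ to each member of $v$. This gives the formula of Owen (1972),

$$\phi_i=\int_0^1 E_t\big[F|_{y_i=1}-F|_{y_i=0}\big]\,dt,\tag{1}$$

where $E_t$ is the expectation over independent $y_j\sim\text{Bernoulli}(t)$.

In Sections 2.2 and 2.3, $K$ is fixed and constants may depend on it. Theorems 1 and 3 count arithmetic and indexing operations at unit cost.

### 2.2 Computing SHAP with known graph

**Theorem 1.** *Suppose the model is given by a graph with $s$ nodes and degree at most $K$.*

*(1) All $p$ B-SHAP values can be computed exactly in $O(sp^q)$ operations.*

*(2) If $K$ is 5 or 6, any one value can be computed exactly in $O(s^2)$ operations.*

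The idea is to expand $F$ around $t\mathbf 1$ in Equation (1). A centered variable has mean zero, so every feature other than $i$ in a contributing term must appear at least twice. This leaves at most $q$ features to enumerate, and back-propagation handles all choices of $i$ at once.

**Example 1.** For $K\le2$, the proof gives $\phi_i=\partial_iF(\tfrac12\mathbf 1)$. For $K=3,4$, it gives

$$\phi_i=\int_0^1\Big[\partial_iF+\frac{1-2t}{2}\partial_i^2F+\frac{1-3t+3t^2}{6}\partial_i^3F+\frac{t(1-t)}2\sum_{j\ne i}\partial_i\partial_j^2F\Big](t\mathbf 1)\,dt .$$

The first term is the integrated gradient of $F$. The last term is the trace of a Hessian, and it is the expensive one.

The algorithm in part (1) uses only $O(p^q)$ values and gradients of $F$. The classical lower-bound argument for cubature shows that no deterministic method of this kind can use fewer. Run such a method on $F=0$. If it visits fewer than $\sum_{j\le q}\binom{p-1}{j}$ points, some nonzero multilinear $G$ of degree at most $q$, not involving $y_i$, vanishes at all of them. Then $y_iG^2$ has zero value and gradient at these points, but it has $\phi_i>0$. We next consider algorithms with no restriction on how they use the graph.

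### 2.3 Lower bound with known graph

A *linear circuit* for a matrix $A$ computes $v\mapsto Av$ using only nodes of the form $ag+bg'$. For an $n\times n$ matrix with a circuit of size $\sigma\ge n$, the direct way to find the trace takes $n$ runs and $O(\sigma n)$ operations. The following construction places this problem inside a model with only $O(n^{1/q})$ features.

**Proposition 1.** *Let $q\ge1$ and $n=r^q$. From a linear circuit of size $\sigma\ge n$ for an $n\times n$ matrix $A$, one can build, in $O(\sigma)$ operations, a graph of size $O(\sigma)$ and degree $2q+1$ on $2qr+1$ features. For one of its features, labeled 0,*

$$\phi_0=\frac{2^q\,q!\,q!}{(2q+1)!}\,\operatorname{tr}A .$$

*The leaves are identity functions, $x=\mathbf 1$, $z=\mathbf 0$, and all added weights are $0$ or $\pm1$.*

**Example 2.** For $q=1$, the model is $F=y_0\sum_{j,l}A_{jl}d_jd_l$ with $d_j=y_j-y_j'$. On binary inputs $d_j^2=y_j+y_j'-2y_jy_j'$, so $y_0d_j^2$ contributes $\frac12+\frac12-\frac23=\frac13$ to feature 0. For $j\neq l$, the four terms of $y_0d_jd_l$ contribute amounts that cancel. Hence $\phi_0=\frac13\operatorname{tr}A$.

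We use a standard hypothesis of fine-grained complexity (Lincoln, Vassilevska Williams, & Williams, 2018; Ancona et al., 2019), in the form given by Probst Gutenberg, Vassilevska Williams, & Wein (2020, Hypothesis 1.2). Our reduction covers both directed and undirected graphs.

**Assumption 1 ($k$-Cycle Hypothesis).** *For every $\varepsilon>0$ there is a constant $k$ such that no word-RAM algorithm with $O(\log m)$-bit words detects a cycle of length $k$ in an $m$-edge graph in time $O(m^{2-\varepsilon})$.*

**Theorem 2.** *Suppose Assumption 1 holds. Fix $K\ge3$, $\beta\ge1$ and $\varepsilon>0$. Consider graphs of degree at most $K$, with at most $2p^\beta$ nodes and with weights and leaf values in $\{0,\pm1\}$. No word-RAM algorithm decides whether a given feature has B-SHAP value zero in time*

$$O\big(p^{\,\beta+\min(\beta,q)-\varepsilon}\big).$$

The same bound holds for approximation within any multiplicative factor, since such an approximation detects zero. The difficulty does not come from large numbers. For each fixed $k$, the answers in the hard instances have $O(\log s)$ bits. The algorithms of Theorem 1 use only ring operations and division by constants. On these instances they can be run modulo a suitable $O(\log s)$-bit integer, in constant time per operation.

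**Corollary 1.** *Suppose Assumption 1 holds and $s=\Theta(p^\beta)$. The following costs are attained, and neither can be lowered by a factor $p^\varepsilon$ for any $\varepsilon>0$.*

*(1) For $K\ge3$ and $\beta\ge q$, the cost $sp^q$, both for one value and for all $p$ values.*

*(2) For $3\le K\le6$ and every $\beta\ge1$, the cost $s\min(s,p^q)$ for one value.*

Thus, when $s\ge p^q$, the black-box formula of Hu & Wang already has the best exponent for one feature. This condition always holds at orders 3 and 4. At orders 5 and 6 it holds for any model with a dense $p\times p$ layer.

The next result uses no hypothesis and shows exactly what an improvement would require.

**Theorem 3.** *The following statements are equivalent.*

*(1) For some $K\ge3$ and $\varepsilon>0$, one B-SHAP value of any graph of degree at most $K$ can be computed in $O(sp^{q-\varepsilon})$ operations.*

*(2) For some $\varepsilon>0$, the trace of any $n\times n$ matrix with a linear circuit of size $\sigma\ge n$ can be computed in $O(\sigma n^{1-\varepsilon})$ operations.*

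*(3) There is one $\varepsilon>0$ for which the bound in (1) holds at every $K\ge3$.*

Statement (2) is the problem of computing the exact trace of a Jacobian, a familiar bottleneck in automatic differentiation (Chen & Duvenaud, 2019).

### 2.4 Computing SHAP with polynomial overhead in model size

For a small graph of high order, it may pay to accept a higher power of $s$ in exchange for a lower power of $p$. We now let $K$ vary. Weights and leaf values are integers, $N$ is the bit length of the input, and we count bit operations of deterministic algorithms.

Let $\gamma_{\rm SHAP}$ be the infimum of all $\theta>0$ for which B-SHAP can be computed in time

$$g(K)\,N^{O(1)}\,p^{\theta K}$$

for some function $g$. The power of $N$ may depend on $\theta$ but not on $K$. Since $p\le N$, it does not matter whether we ask for one value or all values. The formula of Hu & Wang gives $\gamma_{\rm SHAP}\le\frac12$.

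We compare this with *weighted constraint counting*. An instance consists of integer tables $T_1,\dots,T_m$, each written out in full as a function of some Boolean variables. Every variable occurs in a table. The task is to compute

$$Z=\sum_{\text{assignments}}\ \prod_{a=1}^m T_a .$$

The arity of a table is its number of variables, and the length $L$ is the sum of the arities. Let $\gamma$ be the infimum of all $\theta>0$ for which $Z$ can be computed in time $N^{O(1)}2^{\theta L}$.

**Theorem 4.** *We have $\gamma_{\rm SHAP}=\gamma\le\frac14$. Under the Exponential Time Hypothesis, $\gamma>0$.*

The main step is $\gamma\le\gamma_{\rm SHAP}$. It encodes an arbitrary instance in one SHAP value with $K\log_2p$ arbitrarily close to $L$ in ratio, so nothing is lost in the exponent.

The upper bound uses known techniques. For the related problem of summing multilinear coefficients, Arvind et al. (2019) and Pratt (2019) obtain the exponent $K/2$. Björklund, Kaski, & Kowalik (2014) and Curticapean, Dell, & Marx (2017) go below it for subgraph counts, the latter using the Möbius inversion that we also use. Our factorization step is the depth reduction of Hyafil (1979) and Valiant et al. (1983). Brand et al. (2026) obtain a similar halving for tensors from the treewidth of line graphs. Sheshadri (2026) combines circuit expansions with contraction to compute moments of coefficient arrays.

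## 3 Cost comparison

Table 3-1 collects the results for fixed order. Its entries are proved worst-case bounds; we ran no timing experiments. One prediction is charged $s$ operations.

**Table 3-1. Cost of exact B-SHAP. The last column holds under Assumption 1, up to subpolynomial factors.**

| Order | Hu & Wang, one value | Hu & Wang, all values | Theorem 1, one value | Theorem 1, all values | Lower bound, one value |
|---|---|---|---|---|---|
| 1, 2 | $s$ | $sp$ | $s$ | $s$ | $s$ (reading the input) |
| 3, 4 | $sp$ | $sp^2$ | $sp$ | $sp$ | $sp$ |
| 5, 6 | $sp^2$ | $sp^3$ | $s\min(s,p^2)$ | $sp^2$ | $s\min(s,p^2)$ |
| $K\ge7$ | $sp^q$ | $sp^{q+1}$ | $sp^q$ | $sp^q$ | $s\min(s,p^q)$ |

For $s\ge p^q$, reading the model saves one factor of $p$ when all values are wanted, and no power of $p$ when one value is wanted.

## 4 Future works

The bounds do not match for $s<p^q$ when $K\ge7$, or for all $p$ values when $K=5,6$ and $s<p^2$. The value of $\gamma$ is also unknown, and we do not claim that $1/4$ is optimal. The hard graphs in Theorem 4 have size up to $p^{O(\varepsilon K)}$, so that theorem gives no lower bound for graphs whose size is a fixed power of $p$. Finally, the hard models in Theorem 2 contain sparse linear layers, and particular dense architectures may be easier.

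## Appendix

A *circuit* is a graph whose leaves are variables. We use three standard constructions on a circuit of size $s$ and degree at most $K$. Each takes time proportional to the size of its result.

- **Differentiation** (Baur & Strassen, 1983). All first partial derivatives of the output have a joint circuit of size $O(s)$. Likewise, a linear circuit for a matrix yields one for its transpose, larger by at most a constant factor when inputs and outputs are counted.
- **Homogenization.** Split each node into its homogeneous parts and evaluate the constant parts. This gives a circuit of size $O(K^2s)$ for all parts of positive degree. Each of its nodes is a variable, a linear combination of two nodes of equal degree, or a product. Its degree-1 nodes form a linear circuit.
- **Interpolation.** For fixed $K$, regard the output as a polynomial in a constant number of chosen variables. Each coefficient is a linear combination of a constant number of substitutions, so it has a circuit of size $O(s)$.

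### Two lemmas

Write $F(t\mathbf 1+w)=\sum_\alpha F_\alpha(t)w^\alpha$, and define

$$\mu_a(t)=t(1-t)^a+(1-t)(-t)^a,\qquad \delta_a(t)=(1-t)^a-(-t)^a .$$

**Lemma 1.** *We have*

$$\phi_i=\sum_\alpha\int_0^1F_\alpha(t)\,\delta_{\alpha_i}(t)\prod_{j\ne i}\mu_{\alpha_j}(t)\,dt,\tag{2}$$

*where the sum is over all $\alpha$ with $|\alpha|\le2q+1$, $\alpha_i\ge1$, and $\alpha_j\ne1$ for $j\ne i$. Each integrand is a polynomial of degree at most $K-1$.*

*Proof.* Under $E_t$, the variables $w_j=y_j-t$ are independent with moments $\mu_a$. Equation (1) therefore gives Equation (2) with the sum over all $\alpha$. Since $\delta_0=\mu_1=0$, we may impose the conditions on $\alpha_i$ and $\alpha_j$.

If $K$ is odd, then $|\alpha|\le K=2q+1$. If $K$ is even, we must discard the terms with $|\alpha|=K=2q+2$. For these terms $F_\alpha$ is constant. The substitution $t\mapsto1-t$ multiplies $\mu_a$ by $(-1)^a$ and $\delta_a$ by $(-1)^{a-1}$. It thus multiplies the integrand by $(-1)^{K-1}=-1$, so the integral is zero.

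The degree bound follows from $\deg F_\alpha\le K-|\alpha|$, $\deg\mu_a\le a$ and $\deg\delta_a\le a-1$. ∎

Consequently, all integrals in Equation (2) can be computed exactly from $K$ fixed values of $t$.

For a homogeneous polynomial $Q$ of degree $2q$, let $\tau(Q)$ be the sum of the coefficients of $\prod_{j\in J}w_j^2$ over all sets $J$ of size $q$.

**Lemma 2.** *Let $K\ge3$. With $O(sp^{q-1})$ operations, computing one value $\phi_i$ reduces to computing $\tau(Q)$ for $K$ homogeneous polynomials $Q$ of degree $2q$, each with a circuit of size $O(s)$.*

*Proof.* Fix one of the $K$ values of $t$. For a term of Equation (2), put $J=\operatorname{supp}\alpha\setminus\{i\}$. Then $1+2|J|\le|\alpha|\le2q+1$.

The number $F_\alpha(t)$ is a coefficient of the restriction of $F(t\mathbf 1+w)$ to the coordinates $J\cup\{i\}$. Interpolating these restrictions gives all terms with $|J|\le q-1$ in $O(sp^{q-1})$ operations.

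If $|J|=q$, then $\alpha_i=1$ and $\alpha_j=2$ for all $j\in J$. These terms add up to $\mu_2(t)^q\tau(Q)$, where $Q$ is the degree-$2q$ part of $\partial_iF(t\mathbf 1+w)|_{w_i=0}$. Differentiation and homogenization give a circuit of size $O(s)$ for $Q$. ∎

### Proof of Theorem 1

(1) Fix $t$. For a term of Equation (2), now put $J=\{j:\alpha_j\ge2\}$, so that $|J|\le q$. If $i\in J$, then $F_\alpha(t)$ is a coefficient of the restriction of $F(t\mathbf 1+w)$ to the coordinates $J$. Otherwise $\alpha_i=1$, and $F_\alpha(t)$ is a coefficient of the same restriction of $\partial_iF(t\mathbf 1+w)$.

For each of the $O(p^q)$ sets $J$, evaluate $F$ and its full gradient on a grid of $(K+1)^{|J|}$ points in $t\mathbf 1+\mathbb R^J$. This costs $O(s)$. Interpolating the $p+1$ restrictions, and adding their terms to the $p$ sums in Equation (2), costs $O(p)$. Since $p\le s$, the total is $O(sp^q)$.

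(2) Here $q=2$ and $sp\le s^2$. By Lemma 2, it suffices to find $\tau(Q)$ for a quartic form $Q$ in $O(s^2)$ operations. Let $\Lambda=\sum_j\partial_j^2$, and let $e_j$ be the unit vectors. Then

$$\Lambda^2Q=8\,\tau(Q)+24\sum_jQ(e_j).$$

The last sum costs $O(sp)$, so it remains to compute $\Lambda^2Q$.

In a homogeneous circuit, $Q$ is a linear combination of the product nodes of degree 4, with coefficients found by transposition. Each such node multiplies two quadratics, or a linear form and a cubic. We first remove the second kind.

Write their total as $\sum_g\lambda_gC_g$, with $\lambda_g$ linear and $C_g$ cubic. The product nodes of degree 3 have the form $\ell_hR_h$, with $\ell_h$ linear and $R_h$ quadratic. We have $C_g=\sum_hH_{gh}\ell_hR_h$, where $H$ has a linear circuit of size $O(s)$. Hence

$$\sum_g\lambda_gC_g=\sum_h\big((H^\top\lambda)_h\,\ell_h\big)R_h .$$

This is a sum of products of two quadratics. By transposition, the new linear forms $(H^\top\lambda)_h$ need only $O(s)$ more nodes.

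Let $P$ list all the $O(s)$ products of two linear forms that now occur. We have shown that $Q=(H_1P)^\top(H_2P)$, where $H_1$ and $H_2$ have linear circuits of size $O(s)$. All the linear forms are entries of $H_0w$, where $H_0$ also has a linear circuit of size $O(s)$.

Compute $W=H_1^\top H_2$ and the Gram matrix $H_0H_0^\top$ column by column, in $O(s^2)$ operations. Then $\Lambda^2Q=\sum_{a,b}W_{ab}\Lambda^2(P_aP_b)$. Each of these $O(s^2)$ terms takes constant time, because

$$\Lambda^2(\ell_1\ell_2\ell_3\ell_4)=8\big(\langle\ell_1,\ell_2\rangle\langle\ell_3,\ell_4\rangle+\langle\ell_1,\ell_3\rangle\langle\ell_2,\ell_4\rangle+\langle\ell_1,\ell_4\rangle\langle\ell_2,\ell_3\rangle\big),$$

where the inner products of coefficient vectors are entries of the Gram matrix. ∎

### Proof of Proposition 1

Use the features $y_0$ and $y_{a,j},y'_{a,j}$ for $1\le a\le q$ and $1\le j\le r$. Index the rows and columns of $A$ by tuples $J=(j_1,\dots,j_q)\in\{1,\dots,r\}^q$, and set

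$$v_J=\prod_{a=1}^q\big(y_{a,j_a}-y'_{a,j_a}\big),\qquad F=y_0\,v^\top Av .$$

The vector $v$ and the final inner product need $O(n)$ nodes, and $Av$ needs $\sigma$ nodes. The degree is $2q+1$.

Under $E_t$, the differences $y_{a,j}-y'_{a,j}$ are independent, with mean zero and variance $2t(1-t)$. So $E_t[v_Jv_{J'}]$ equals $(2t(1-t))^q$ if $J=J'$ and zero otherwise. Equation (1) gives

$$\phi_0=\operatorname{tr}A\int_0^1(2t(1-t))^q\,dt=\frac{2^q\,q!\,q!}{(2q+1)!}\operatorname{tr}A .\qquad∎$$

### Proof of Theorem 2

Suppose such an algorithm exists. We may assume $\varepsilon\le1$. Fix any $k\ge3$, and take a directed graph with $m$ edges and no isolated vertices. An undirected edge is treated as two opposite edges.

We use color coding (Alon, Yuster, & Zwick, 1995). In time $O_k(m\log m)$ one can list $O_k(\log m)$ colorings of the vertices by $\mathbb Z_k$ such that any $k$ vertices get distinct colors in at least one coloring. Include all permutations of the colors as well. For each coloring, keep only the edges that go from a color $a$ to the color $a+1$. Every closed walk of length $k$ in what remains is a $k$-cycle, and every $k$-cycle survives in some coloring.

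Set $r=\lfloor m^{1/\max(\beta,q)}\rfloor$ and $n=r^q$. Then $n\le m$ and $n=\Theta(m^{\min(\beta,q)/\beta})$. Split the vertices of color 0 into $O(m/n)$ batches of at most $n$ vertices.

For a batch, let $A_{vu}$ be the number of walks of length $k$ from $u$ to $v$ along the kept edges, where $u$ and $v$ lie in the batch. Pad $A$ with zeros to size $n\times n$. Passing values through the color classes in order uses one addition per edge. Hence $A$ has a linear circuit of size $O(m)$ with weights in $\{0,1\}$. Its trace is nonzero exactly when a surviving $k$-cycle meets the batch.

Proposition 1 gives a model of degree $2q+1\le K$, with $O(m)$ nodes and $O(m^{1/\beta})$ features, for which $\phi_0\ne0$ exactly when $\operatorname{tr}A\ne0$. Add unused features until $p=\lceil Cm^{1/\beta}\rceil$. For a large enough constant $C$, the model has at most $2p^\beta$ nodes.

Building the model and testing $\phi_0$ takes time $O(m+mn\cdot m^{-\varepsilon/\beta})$. Summing over batches and colorings, and using $n=\Omega(m^{1/\beta})$, the total time is

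$$O_k\big((m^2/n+m^{2-\varepsilon/\beta})\log m\big)=O_k\big(m^{2-\varepsilon/(2\beta)}\big).$$

The exponent does not depend on $k$, which contradicts Assumption 1. ∎

Corollary 1 follows by comparing Theorems 1 and 2.

### Proof of Theorem 3

Statement (3) clearly implies (1). We may assume $\varepsilon\le1$ throughout.

Assume (1). Pad the matrix with zeros to dimension $r^q$, where $r=\lceil n^{1/q}\rceil$, so that $r^q\le2^qn$. Proposition 1 gives a model with $s=O(\sigma)$ and $p=O(n^{1/q})$. We obtain the trace in $O(\sigma n^{1-\varepsilon/q})$ operations, which proves (2).

Assume (2), and fix $K\ge3$. By Lemma 2, it suffices to compute $\tau(Q)$. For a set $J$ of size $q-1$, regard $Q$ as a polynomial in the variables of $J$, and let $Q_J$ be the coefficient of $\prod_{j\in J}w_j^2$. This is a quadratic form in the other variables.

Interpolation, differentiation and homogenization give a linear circuit of size $O(s)$ for the gradient map of $Q_J$. The matrix of this map is the Hessian $H_J$. Its $j$th diagonal entry is twice the coefficient of $\prod_{l\in J\cup\{j\}}w_l^2$ in $Q$. Each set of size $q$ arises from $q$ pairs $(J,j)$, so

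$$\sum_{|J|=q-1}\operatorname{tr}H_J=2q\,\tau(Q).$$

There are $O(p^{q-1})$ traces, each costing $O(sp^{1-\varepsilon})$. This proves (3). ∎

### Proof of Theorem 4

**(I) $\gamma\le\gamma_{\rm SHAP}$.** Suppose B-SHAP can be computed in time $g(K)N^{\rho}p^{\theta K}$, where $\rho\ge1$. Fix $0<\varepsilon<1$, and take a counting instance of length $L$ and bit length $N$.

*Grouping the tables.* If some arity exceeds $\varepsilon L$, then $2^L\le N^{1/\varepsilon}$, and we enumerate all assignments. Otherwise, collect the tables greedily into $R\le1/\varepsilon+1$ groups, each of total arity at most $2\varepsilon L$. Multiply out each group. This gives tables $U_1,\dots,U_R$, each with at most $2^{2\varepsilon L}$ entries of $O(N)$ bits.

*Grouping the variables.* The *type* of a variable is the nonempty set $I\subseteq\{1,\dots,R\}$ of groups in which it occurs. If $n_I$ variables have type $I$, then $\sum_I|I|n_I\le L$.

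Choose an integer $k$, depending only on $\varepsilon$, with $\varepsilon k\ge1+R2^{R+1}$. Put $\ell=\lceil L/k\rceil$. Split the variables of each type $I$ into an **even** number of bundles, using at most $n_I/\ell+2$ bundles of at most $\ell$ variables each. An empty bundle is allowed and has one assignment.

*Forcing agreement.* Consider a bundle $B$ of type $I$, and let $b=|I|$. Create a feature $y_{B,j,\eta}$ for each assignment $j$ to $B$ and each $\eta\in\{\pm1\}^I$ with $\prod_{a\in I}\eta_a=1$. For $a\in I$, define the linear form

$$Y^a_{B,j}=\sum_\eta\eta_a\,y_{B,j,\eta}.$$

Let $\kappa_b(t)$ be the $b$th cumulant of Bernoulli$(t)$. We claim that, for any assignments $(j_a)_{a\in I}$,

$$E_t\prod_{a\in I}Y^a_{B,j_a}=\begin{cases}2^{b-1}\kappa_b(t),&\text{if all }j_a\text{ are equal},\\0,&\text{otherwise}.\end{cases}\tag{3}$$

To see this, take a nonempty $I'\subseteq I$. By multilinearity and independence, the joint cumulant of $(Y^a_{B,j_a})_{a\in I'}$ is zero unless these $j_a$ all agree. When they agree, it equals $\kappa_{|I'|}(t)\sum_\eta\prod_{a\in I'}\eta_a$. If $I'\ne I$, flipping one sign inside $I'$ and one outside it shows that this sum is zero. If $I'=I$, the sum is $2^{b-1}$. A moment is the sum, over set partitions, of products of joint cumulants. Only the partition with one block survives, which proves Equation (3).

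*The model.* Add a feature $y_0$. With $B$ ranging over the bundles whose type contains $a$, set

$$G_a=\sum_{(j_B)}U_a\big((j_B)\big)\prod_BY^a_{B,j_B},\qquad F=y_0\prod_{a=1}^RG_a .$$

Different bundles use independent features. By Equation (3), a term in the expansion of $\prod_aG_a$ has mean zero unless all groups sharing a bundle give it the same assignment. Therefore

$$\phi_0=Z\int_0^1\prod_B2^{b_B-1}\kappa_{b_B}(t)\,dt,$$

where the product is over all bundles and $b_B$ is the size of the type of $B$. Each type has an even number of bundles, so the integrand is the square of a polynomial. That polynomial is nonzero because $\kappa_b(t)=t+O(t^2)$. The integral is thus a known positive rational number, and $\phi_0$ determines $Z$.

*The running time.* The degree is

$$K=1+\sum_Bb_B\le1+L/\ell+R2^{R+1}\le(1+\varepsilon)k,$$

which is bounded in terms of $\varepsilon$. There are $p=O_\varepsilon(2^{L/k})$ features. Since $1/k\le\varepsilon$, the graph has bit length $O_\varepsilon(N^{O(1)}2^{2\varepsilon L})$ and can be built in that time. So we obtain $Z$ in time

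$$O_\varepsilon\big(N^{O(1)}\,2^{(\theta(1+\varepsilon)+2\rho\varepsilon)L}\big).$$

As $\rho$ does not depend on $\varepsilon$, this gives $\gamma\le\theta$.

**(II) $\gamma_{\rm SHAP}\le\gamma$.** Fix $\theta>\gamma$ and $0<\varepsilon<1$. If $K<2/\varepsilon$, we expand $F$ in time $N^{O(1/\varepsilon)}$. Otherwise put $d=\lfloor\varepsilon K\rfloor\ge\varepsilon K/2$. We treat each homogeneous part of $F$ separately. It has a homogeneous circuit of size $s'=O(K^2s)$.

All integers below have bit length polynomial in $N$ and $K$. Indeed, suppose the weights and leaf values of a graph are at most $W\ge1$ in absolute value. By induction, a node of degree $D$ in position $j$ has coefficients whose absolute values sum to at most $(3W)^{Dj}$.

*Factorization.* Suppose the output has degree $D\ge2$. Call a node *high* if its degree exceeds $2D/3$. No variable is high, and no product that feeds the output has two high factors. Hence the output is linear, with polynomial coefficients, in those high products $g=g'g''$ that have no high factor. It equals $\sum_gh_gg'g''$.

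Order the factors so that $\deg g'\ge\deg g''$. Then both $g'$ and $h_gg''$ have degree between $D/3$ and $2D/3$. Both have homogeneous circuits of size at most $s'$. For the second, replace $g$ by $g''$ and the other such products by zero.

Repeat this step on every factor of degree above $d$. Each factor created has degree above $d/3$, so each resulting product involves at most $3K/d$ steps. We obtain a sum of at most $(s')^{6/\varepsilon}$ products whose factors have degree at most $d$. Expand each factor explicitly, in time $(NK)^{O(1)}(2p)^{O(d)}$.

*Reduction to tables.* One such product can be written as

$$\sum_{j_1,\dots,j_D\in M}C(j_1,\dots,j_D)\,y_{j_1}\cdots y_{j_D},$$

where $C$ is a product of explicit arrays on disjoint sets of at most $d$ positions. Its value for feature $i$ is

$$\sum_{j_1,\dots,j_D}C(j_1,\dots,j_D)\,\frac{\mathbf 1[i\in\{j_1,\dots,j_D\}]}{|\{j_1,\dots,j_D\}|}.$$

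Put $j_0=i$. The fraction depends only on which of $j_0,\dots,j_D$ are equal. By Möbius inversion on the partitions $\pi$ of $\{0,\dots,D\}$, it is a linear combination of the indicators that $j$ is constant on every block of $\pi$. The coefficients are rational and depend only on $\pi$ and $D$.

For each $\pi$, fix the block containing 0 to the value $i$. Encode the value of every other block by $\lceil\log_2p\rceil$ Boolean variables, giving unused codes weight zero. This is a counting instance with $L\le K\lceil\log_2p\rceil$ and bit length $(NK)^{O(1)}(2p)^d$.

Solving all these instances takes time $g(K)N^{O(1/\varepsilon)}p^{(\theta+O(\varepsilon))K}$ for some function $g$. The implied constants depend only on $\theta$. Since $\varepsilon$ is arbitrary, $\gamma_{\rm SHAP}\le\theta$.

**(III) $\gamma\le1/4$.** Let $d$ now be the largest arity. As in (I), we may assume $d\le\varepsilon L$. We will process the tables one at a time. A variable is *open* if it occurs in both a processed and an unprocessed table.

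Call each of the $L$ variable occurrences a *slot*. If a variable has $b\ge2$ slots, put weight $1/(b-1)$ on each ordered pair of its distinct slots. If it has one slot, put weight 1 on the pair of that slot with itself. The weights form a symmetric matrix with row sums 1.

Let $X$ be the set of slots of the unprocessed tables. Write $\xi=|X|$, and let $e$ be the total weight on $X\times X$. An open variable with $a$ of its $b$ slots in $X$ contributes $a(b-a)/(b-1)\ge1$ to $\xi-e$. So there are at most $\xi-e$ open variables.

We choose the order so that

$$e\ge\xi(\xi-d)/L\tag{4}$$

always holds. Initially $e=\xi=L$. By averaging, some unprocessed table, with $\nu\le d$ slots, has weight at most $\nu e/\xi$ from its slots into $X$. Process it next. The new weight is at least $e(1-2\nu/\xi)$. If $\xi\ge2\nu$, this is at least

$$\frac{(\xi-d)(\xi-2\nu)}L=\frac{(\xi-\nu)(\xi-\nu-d)+\nu(d-\nu)}L,$$

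so Inequality (4) is preserved. If $\xi<2\nu$, the new right side of Inequality (4) is at most zero, and it is again preserved.

The number of open variables is therefore always at most

$$\frac{\xi(L+d-\xi)}L\le\frac{(L+d)^2}{4L}\le\frac L4+d .$$

For each assignment to the open variables, store the product of the processed tables, summed over their other variables. Processing one more table enumerates at most $2^{L/4+2d}$ assignments. So $Z$ is found in time $N^{O(1)}2^{(1/4+2\varepsilon)L}$, and $\gamma\le1/4$.

**(IV) $\gamma>0$.** By the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001), the Exponential Time Hypothesis gives a constant $\theta_0>0$ such that 3-SAT with $m$ clauses cannot be decided in time $m^{O(1)}2^{\theta_0m}$. Such a formula is a counting instance with $L\le3m$ and $N=m^{O(1)}$. Hence $\gamma\ge\theta_0/3$. ∎
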